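# Multilayer Graph Clustering with Arbitrary Signals at Almost Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multilayer signal plus noise model, the edges within each cluster are arbitrary and the edges between clusters are random. Existing recovery guarantees for this model stop at a critical noise level set by the connectivity of the clusters. This paper shows that the model itself has no such barrier. For every signal, a polynomial-time algorithm recovers the clusters to any prescribed accuracy at all noise levels outside one narrow window per cluster. For a bounded number of clusters of comparable size on $n$ nodes, the windows have width $O(n^{-1/2})$, which is optimal. The algorithm needs no layer weights, noise levels or number of clusters. A second algorithm also works inside the windows. It succeeds whenever every balanced split of a cluster differs from noise by $n\,\mathrm{polylog}\,n$ in a Hellinger-type statistic, whereas a difference of order $n$ can leave recovery impossible. Both results allow sparse graphs, a growing number of clusters, and signals chosen after the noise is seen.

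## 1. Introduction

A multilayer graph records several kinds of relations on one node set, and multilayer clustering seeks a partition that the layers have in common. Most theory for this task assumes a stochastic block model (SBM), in which each cluster is a homogeneous random graph. Chen and Hero [1] proposed a much less restrictive model: the within-cluster edges are an arbitrary signal, and only the between-cluster edges are random noise. They studied spectral graph clustering (SGC) on a convex combination of the layers. Their analysis describes a critical noise level, determined by the least connected cluster, above which SGC is unreliable.

This leaves open the question behind their analysis: for which signals and noise levels can the clusters be recovered at all, and can this be done efficiently?

We answer this question with algorithms that look for a partition whose cut *resembles noise*, however heavy that cut is. There are three main results.

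1. Each cluster, whatever its structure, can obstruct recovery in only one window of noise levels. Up to a factor depending on the accuracy, that window is no wider than for an Erdős–Rényi cluster (Theorem 1). A version also holds for block-wise non-identical noise (Theorem 2).
2. Inside its window, a cluster obstructs recovery only if one of its own splits resembles noise (Theorem 3). The algorithm also succeeds whenever some convex layer aggregation has cluster connectivity slightly above its noise level, without being told the weights (Corollary 1).
3. The first result is optimal up to a constant factor and the second up to a polylogarithmic factor (Theorem 4).

## 2. Related Work

The model originates in the random interconnection model [3], and [2] extends [1] with a procedure for selecting layer weights. Makarychev, Makarychev and Vijayaraghavan [4] earlier studied single-layer graphs with arbitrary clusters and random crossing edges of density $t$. They recover a bisection approximately when both sides have edge expansion at least $Cnt$. They also allow crossing edges to be deleted, which we do not. Bhaskara et al. [5] prove exact recovery by spectral bisection when the within-cluster degrees and the spectral gap are at least a constant times $nt+\sqrt n$. Guarantees under monotone adversaries [6] and for inhomogeneous block models [7] likewise require the clusters to be denser than the noise.

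To our knowledge, every previous recovery guarantee for arbitrary clusters requires connectivity above the noise level. Our clusters may be disconnected, sparser than the noise, or denser in some places and sparser in others.

For fully random signals, sharp constants are known. Examples are the two-cluster detection threshold [10], optimal convex layer weights [8], and thresholds for multilayer SBMs [9]. We do not improve these constants.

Our proofs use several known tools: concentration of regularized graphs [11], the passage from discrepancy to spectral norm [12, 13], a self-normalized exponential inequality [14], random metric partitions [15], the round-or-cut use of the ellipsoid method [16, 17], and correlation clustering [18]. The new steps are an incompatibility between different noise levels (Lemmas 3 and 4) and a family of linear inequalities that the true partition obeys for every signal (Lemmas 6–8).

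## 3. Multilayer Signal Plus Noise Model

A set $V$ of $n$ nodes is partitioned into unknown clusters $V_1,\dots,V_K$ of sizes $n_1,\dots,n_K$. The smallest and largest sizes are $n_{\min}$ and $n_{\max}$. There are $L\le n$ layers. Layer $\ell$ is a symmetric matrix $W^{(\ell)}\in[0,1]^{n\times n}$ with zero diagonal. The model of [1] also permits unbounded weights. To apply our results there, first map the weights into $[0,1]$, for instance by taking adjacency matrices.

The *noise* consists of the entries $W^{(\ell)}_{uv}$ with $u\in V_i$, $v\in V_j$ and $i\ne j$. They are independent over unordered pairs and layers, with means $t^{(\ell)}_{ij}$ called the *noise levels*. The noise is *block-wise identical* if $t_{ij}^{(\ell)}=t^{(\ell)}$ for all $i\neq j$, which is automatic when $K=2$.

The *signal* $W_k^{(\ell)}$ is the restriction of $W^{(\ell)}$ to $V_k\times V_k$. It is arbitrary and may depend on the realized noise.

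Throughout, $n$ is large and inputs are rationals of polynomial length. "With high probability" means with probability $1-O(1/n)$. The symbols $c$ and $C$ denote positive absolute constants.

## 4. Multilayer Graph Clustering via Noise-like Cuts

### 4.1 Notations and mathematical formulations

We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_1$ for the sum of absolute entries. For a matrix $M$, let $\operatorname{avg}(M)$ be its average entry and let $M(A,B)=\sum_{u\in A,v\in B}M_{uv}$.

Let $d^*_{uv}=1$ if $u$ and $v$ lie in different clusters, and $d^*_{uv}=0$ otherwise. Define $\hat d$ in the same way for the output partition. Its error is
$$\mathrm{err}=\|\hat d-d^*\|_1\Big/\sum_k n_k^2 .$$
The fraction of misclassified nodes is at most $\frac43\frac{n_{\max}}{n_{\min}}\,\mathrm{err}$ (Lemma 1).

For $U\subseteq V$, we relax the partitions of $U$ to the set
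$$\mathcal D(U)=\{J-X:\ X\in[0,1]^{U\times U},\ X\succeq0,\ X_{uu}=1\ \forall u\}.$$
Matrices that are no larger than centered noise of level $t$ form the convex set
$$\mathcal N_\rho(t)=\{P+Q:\ \|P\|\le\rho(\sqrt{nt}+1),\ \|Q\|_1\le\rho n\},$$
where $\rho\ge1$. Our first algorithm computes estimates $\hat t^{(\ell)}$ of the noise levels, solves the semidefinite program
$$\max_{d\in\mathcal D(V)}\ d(V,V)\quad\text{subject to}\quad d\circ\big(W^{(\ell)}-\hat t^{(\ell)}J\big)\in\mathcal N_\rho(\hat t^{(\ell)})\quad\forall\ell,\tag{1}$$
and rounds the solution. We treat semidefinite programs as solved exactly, since inverse-polynomial numerical errors affect only constants.

### 4.2 Exceptional windows under block-wise identical noise

**Theorem 1 (block-wise identical noise).** *Fix $\alpha>0$ and assume $n_{\max}\le(1-\alpha)n$. There is a polynomial-time algorithm whose only input is $W^{(1)},\dots,W^{(L)}$, and there are numbers $a_k^{(\ell)}(\varepsilon)\in[0,1]$ determined by $n,\alpha,\varepsilon$ and the signal $W_k^{(\ell)}$ alone, such that with high probability the following holds for all $\varepsilon\in(0,1)$. If every cluster $k$ has a layer $\ell$ with*
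$$\Big|\sqrt{t^{(\ell)}}-\sqrt{a_k^{(\ell)}(\varepsilon)}\Big|\ \ge\ \frac{C_\alpha\sqrt n}{\varepsilon^2 n_k},\tag{2}$$
*then $\mathrm{err}\le20\varepsilon$. The constant $C_\alpha$ depends only on $\alpha$.*

Fix the signals and vary the noise levels, as in [1]. For SGC, the unreliable regime described there is the whole region in which the aggregated noise level exceeds a critical value. Theorem 1 confines the unreliable regime to $K$ cubes in the coordinates $\sqrt{t^{(\ell)}}$. For fixed $K$ and $\varepsilon$ and comparable cluster sizes, these cubes have side $O(n^{-1/2})$. There is no logarithmic loss, so graphs of bounded average degree are covered.

The reason is that two balanced splits of one cluster separate many of the same pairs, and those pairs cannot have two different edge densities. A cluster can therefore imitate the noise at essentially one level only. The proof shows that this remains true for the relaxation (1).

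### 4.3 Exceptional windows under block-wise non-identical noise

**Theorem 2 (block-wise non-identical noise).** *Suppose we are given $K$ and, for each layer, a set $\mathcal T^{(\ell)}\subset[0,1]$ of at most $m$ numbers that contains every $t_{ij}^{(\ell)}$. There is a polynomial-time algorithm, and there are sets $\mathcal A_k^{(\ell)}(\varepsilon)$ of at most $m$ numbers determined by $n,K,m,\varepsilon$ and $W_k^{(\ell)}$ alone, such that with high probability the following holds for all $\varepsilon\in(0,1)$. If every cluster $k$ has a layer $\ell$ with*
$$|\sqrt t-\sqrt a|\ \ge\ \frac{Cm^2\sqrt{Kn}}{\varepsilon^2n_k}\qquad\text{for all } t\in\mathcal T^{(\ell)},\ a\in\mathcal A_k^{(\ell)}(\varepsilon),$$
*then $\mathrm{err}\le20\varepsilon$.*

The algorithm is not told which level belongs to which pair of clusters. Unlike the perturbation bound in [1, Theorem 2], this guarantee does not need the levels to be small or close to one another.

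### 4.4 Recovery inside the windows

An adversary who knows the noise level can try to place a window on top of it. The next theorem shows what this requires. Assume block-wise identical noise. For disjoint sets $A,B$, let
$$\Phi_\ell(A,B)=\Big(\sqrt{W^{(\ell)}(A,B)}-\sqrt{t^{(\ell)}|A||B|}\Big)^2 .$$
This is a Hellinger-type distance between the observed weight and the weight expected from noise. The *evidence* that the cut $(T,T^c)$ is not noise is
$$\mathrm{Ev}(T)=\max\Big\{\max_{\ell,\ A\subseteq T,\ B\subseteq T^c}\Phi_\ell(A,B),\ \ \sum_{\ell}\Phi_\ell(T,T^c)\Big\}.$$
We say that $T\subseteq V$ *$\varepsilon$-splits* $V_k$ if both $V_k\cap T$ and $V_k\setminus T$ have at least $\varepsilon n_k$ nodes.

**Theorem 3 (recovery from evidence).** *Let $L\le n^{1/3}$, and suppose we are given the noise levels $t^{(\ell)}>0$ and $\varepsilon\in[1/n,1/2]$. Put $\Gamma=Cn\log^8n/\varepsilon$. There is a randomized polynomial-time algorithm such that, with high probability, the following holds. If $\mathrm{Ev}(T)\ge\Gamma$ for every $T$ that $\varepsilon$-splits some cluster, then $\mathrm{err}\le340\varepsilon$.*

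*If the noise levels are not given and $n_{\max}\le(1-\alpha)n$, the same holds with $C_\alpha L\Gamma$ in place of $\Gamma$.*

It suffices that each $\varepsilon$-split of a cluster cuts one block that is too dense or too sparse in one layer. The block, the layer and the sign may change from split to split. The threshold $\Gamma$ does not depend on $K$ or on the density.

The next result connects this to convex layer aggregation. For a probability vector $w$, let $t^w=\sum_\ell w_\ell t^{(\ell)}$, and let $\mathbf L_k^w$ be the graph Laplacian of $\sum_\ell w_\ell W_k^{(\ell)}$.

**Corollary 1 (unknown layer weights).** *With high probability, the algorithm of Theorem 3 with given noise levels has $\mathrm{err}\le340\varepsilon$ whenever some probability vector $w$ satisfies*
$$\min_k\big(\lambda_2(\mathbf L_k^w)-n_kt^w\big)\ \ge\ \frac{7}{\varepsilon n_{\min}}\Big(n\sqrt{\Gamma\textstyle\sum_\ell w_\ell^2t^{(\ell)}}+\Gamma\|w\|_\infty\Big).$$

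For two equal clusters, the critical value of [1] is $\min_k\lambda_2(\mathbf L_k^w)/n_k$. For fixed $\varepsilon$, Corollary 1 comes within $n^{-1/2}\,\mathrm{polylog}\,n$ of this value for all $w$ at once.

### 4.5 Optimality

**Theorem 4 (converse).** *Let $L=1$, and assign the nodes independently and uniformly to two clusters. Let the edges be independent, with probability $a\le1/2$ within clusters and $t\le1/2$ between them.*

*(a) Every estimator misjudges whether two given nodes share a cluster with probability at least $\frac12-\sqrt n\,|\sqrt a-\sqrt t|$.*

*(b) If $a=t\ge C/(\varepsilon n)$, then with high probability $\mathrm{Ev}(T)\ge cn$ for every $T$ that $\varepsilon$-splits a cluster.*

Part (a) is a standard SBM bound, included for completeness. The signal there does not depend on $t$, so the windows in Theorem 1 cannot have width $o(n^{-1/2})$. In part (b) the graph is independent of the clusters, so $\Gamma$ in Theorem 3 cannot be lowered to $cn$, even with unlimited computation.

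All proofs are in the supplementary material.

## 5. Examples

**Stochastic block models.** Let a signal be an Erdős–Rényi graph of density $p$, and let $\varepsilon\le1/3$. A bisection of this cluster is noise of level $p$, so its window contains $p$. For $K$ equal clusters and fixed $\varepsilon$, condition (2) becomes $n(\sqrt p-\sqrt t)^2\gtrsim K^2$. This is the Kesten–Stigum scale, on either side of $p$. For cliques with $t=1/2$ it reads $n_k\gtrsim\sqrt n$, and there is low-degree evidence that much smaller cliques cannot be recovered efficiently [19].

**Structured clusters.** Fix $K$, $\varepsilon$ and $t\in(0,1)$, and take unweighted clusters of comparable size and bounded VC dimension. Examples are empty graphs, unions of cliques, interval graphs and geometric graphs in a fixed dimension. An $\varepsilon$-split with evidence $o(n^2)$ would be a regular pair of density $t+o(1)$. By the counting lemma it would contain every fixed bipartite pattern, which bounded VC dimension forbids. Theorem 3 therefore applies at every such $t$, even when the clusters have algebraic connectivity zero.

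**Noise with a thin backbone.** Fix $t\in(0,1)$ and start with clusters that are themselves noise of level $t$. Divide each cluster into a sequence of groups of $b$ nodes, and add all edges within groups and between consecutive groups. Any $\varepsilon$-split either $\varepsilon$-splits a group or puts most of two consecutive groups on opposite sides. Its evidence is thus at least $(1-\sqrt t)^2\varepsilon b^2/2$. Theorem 3 applies with $b=\sqrt n\,\mathrm{polylog}\,n$, although for clusters of linear size only a vanishing fraction of the pairs has been changed.

## 6. Conclusion

The loss of reliability above a critical noise level belongs to connectivity-based methods and not to the signal plus noise model. Under block-wise identical noise, an arbitrary cluster obstructs efficient recovery in at most one narrow window, and only if it has a noise-like split.

Some limits remain. Recovery is approximate, because an individual node may imitate the noise. Theorem 2 needs the set of noise levels. The algorithm of Theorem 3 is polynomial but not practical, and we do not know whether its logarithmic factors are necessary.

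## Supplementary Material: Proofs

### A. Rounding

**Lemma 1.** *Let $d\in[0,1]^{V\times V}$ be symmetric with zero diagonal. Suppose $d(V,V)\ge d^*(V,V)$ and $d(V_k,V_k)\le\eta n_k^2$ for all $k$. From $d$ one can compute in polynomial time a partition with $\mathrm{err}\le20\eta$. Moreover, any partition misclassifies at most $\frac43\|\hat d-d^*\|_1/n_{\min}$ nodes.*

*Proof.* Put $\Sigma=\sum_kn_k^2$. Then
$$\|d-d^*\|_1=2\sum_kd(V_k,V_k)+d^*(V,V)-d(V,V)\le2\eta\Sigma .$$
Rounding each entry at $1/2$ gives a $0/1$ matrix $d'$ with $\|d'-d^*\|_1\le4\eta\Sigma$. Finding the partition closest to $d'$ is correlation clustering on a complete graph, which has a polynomial-time $4$-approximation [18]. Its output satisfies $\|\hat d-d'\|_1\le16\eta\Sigma$, which proves the first claim.

For the second claim, let $P_k$ be an output part with the largest overlap $o_k$ with $V_k$. Let $e_k$ count the ordered pairs on which $\hat d\neq d^*$ and whose first node is in $V_k$. Then
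$$e_k\ge n_k(n_k-o_k)+o_k(|P_k|-o_k).$$
If $o_k>|P_k|/2$, match $V_k$ to $P_k$. These matched parts are distinct, and the cluster loses $n_k-o_k\le e_k/n_k$ nodes. Otherwise $e_k\ge n_k^2-n_ko_k+o_k^2\ge\frac34n_k^2$, so the whole cluster has at most $\frac43e_k/n_k$ nodes. Sum over $k$. ∎

### B. Proofs of Theorems 1 and 2

We use the following case of [11, Theorem 2.1]. Let $Z$ be the adjacency matrix of a graph with independent edges and largest edge probability $t\ge1/n$. With probability at least $1-n^{-8}$, the following holds. If deleting the edges incident to a set of at most $10/t$ nodes leaves a graph $Z'$ of maximum degree $\Delta$, then $\|Z'-\mathbb EZ\|\le C(\sqrt{nt}+\sqrt\Delta)$.

**Lemma 2.** *Let $Z$ be symmetric, with independent $[0,1]$ entries of mean $t$ on a fixed set of unordered pairs and zeros elsewhere. Then $Z-\mathbb EZ\in\mathcal N_{\rho_0}(t)$ with probability at least $1-2n^{-7}$, where $\rho_0$ is an absolute constant.*

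*Proof.* First let the entries be Bernoulli, and let $e(S)$ count the edges incident to $S$. By Chernoff's bound, $e(S)\le2nt|S|+2n$ for all $S\subseteq V$, except with probability $2^ne^{-2n}$.

If $nt<1$, then $\|Z\|_1\le8n$ and $\|\mathbb EZ\|\le1$, which suffices. Otherwise let $S$ be the set of nodes of degree above $8nt$. Then $8nt|S|\le2e(S)\le4nt|S|+4n$, so $|S|\le1/t$ and $e(S)\le4n$. Put the edges incident to $S$ into $Q$ and apply the cited theorem to the rest. The total failure probability is at most $2n^{-8}$.

For general entries, draw Bernoulli variables $\tilde Z_{uv}$ with conditional means $Z_{uv}$, so that $Z-\mathbb EZ=\mathbb E[\tilde Z-\mathbb E\tilde Z\mid Z]$. By Markov's inequality, the conditional failure probability for $\tilde Z$ is at most $1/n$, except with probability $2n^{-7}$. Failures then contribute at most $n$ in $\|\cdot\|_1$, and convexity handles the rest. ∎

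**Lemma 3.** *For $d,d'\in\mathcal D(U)$, we have $\operatorname{avg}(d\circ d')\ge\frac12\operatorname{avg}(d)\operatorname{avg}(d')$.*

*Proof.* Write $d_{uv}=\frac12|x_u-x_v|^2$ and $d'_{uv}=\frac12|y_u-y_v|^2$. Translate the vectors so that $\mathbb Ex_u=\mathbb Ey_u=0$ for uniform $u\in U$. Then $\operatorname{avg}(d)=\mathbb E|x_u|^2$ and $\operatorname{avg}(d')=\mathbb E|y_u|^2$. Expanding the product gives
$$4\operatorname{avg}(d\circ d')=2\,\mathbb E|x_u|^2\,\mathbb E|y_u|^2+2\,\mathbb E\big[|x_u|^2|y_u|^2\big]+4\big\|\mathbb E\,x_uy_u^T\big\|_F^2 .$$
The last two terms are nonnegative. ∎

Call $Y$ *$\gamma$-factorable* if $Y_{uv}=\langle x_u,y_v\rangle$ for vectors with $|x_u|^2,|y_v|^2\le\gamma$. This is a semidefinite condition. By Schur's inequality it implies $\|Y\circ P\|\le\gamma\|P\|$ for all $P$. Every $d\in\mathcal D(U)$ is $2$-factorable.

**Lemma 4.** *Let $|U|=\nu\le n$, and let $Y,Y'\in[0,1]^{U\times U}$ be $\gamma$-factorable, with $\gamma\geq1$ and $\operatorname{avg}(Y\circ Y')\ge\eta>0$. If some matrix $W$ satisfies $Y\circ(W-tJ)\in\mathcal N_\rho(t)$ and $Y'\circ(W-t'J)\in\mathcal N_\rho(t')$, then*
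$$|\sqrt t-\sqrt{t'}|\le3R,\qquad R=\frac{\gamma\rho\sqrt n}{\eta\nu}.$$

*Proof.* The matrix $W$ cancels in the identity
$$(t'-t)\,Y\circ Y'=Y'\circ\big[Y\circ(W-tJ)\big]-Y\circ\big[Y'\circ(W-t'J)\big].$$
Put $\sigma=\sqrt t+\sqrt{t'}$. Summing all entries gives
$$|t-t'|\,\eta\nu^2\le\gamma\rho\nu(\sqrt n\,\sigma+2)+2\rho n\le\gamma\rho\nu\sqrt n\,\sigma+4\gamma\rho n .$$
Hence $\big(|\sqrt t-\sqrt{t'}|-R\big)\sigma\le4R^2$. If $|\sqrt t-\sqrt{t'}|>3R$, then $\sigma>3R$ and the left side exceeds $6R^2$, a contradiction. ∎

**Proof of Theorem 1.** By Lemma 2, with high probability $d^*\circ(W^{(\ell)}-t^{(\ell)}J)\in\mathcal N_{\rho_0}(t^{(\ell)})$ in every layer. This event involves only the noise, and the rest of the argument is deterministic.

*Estimating the noise level.* Fix a layer and drop its index. If $0\le\sqrt\tau-\sqrt t\le b/\sqrt n$, then $\|(\tau-t)d^*\|\le2b\sqrt{n\tau}$, so
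$$d^*\circ(W-\tau J)\in\mathcal N_{\rho_0+2b}(\tau).\tag{3}$$
Search the grid $\sqrt\tau\in\{0,\frac1n,\dots,1\}$ for a value at which some $d\in\mathcal D(V)$ has $\operatorname{avg}(d)\ge\alpha$ and $d\circ(W-\tau J)\in\mathcal N_{\rho_0+2}(\tau)$. Such a value exists by (3), because $\operatorname{avg}(d^*)\ge\alpha$.

By Lemmas 3 and 4 applied to $d$ and $d^*$, any value found has $|\sqrt\tau-\sqrt t|\le b_1/\sqrt n$, where $b_1=12(\rho_0+2)/\alpha^2$. Let $\sqrt{\hat t}$ be $\min(1,\sqrt\tau+b_1/\sqrt n)$, rounded up to the grid. With $b_2=2b_1+1$,
$$0\le\sqrt{\hat t}-\sqrt t\le b_2/\sqrt n.\tag{4}$$
Set $\rho=\rho_0+2b_2$. By (3), $d^*$ is feasible for (1).

*Locating the window.* Call $\tau\in[0,1]$ *critical* for $W_k^{(\ell)}$ if some $d\in\mathcal D(V_k)$ has $\operatorname{avg}(d)\ge\varepsilon$ and $d\circ(W_k^{(\ell)}-\tau J)\in\mathcal N_\rho(\tau)$. Let $a_k^{(\ell)}(\varepsilon)$ be the smallest critical value, or $0$ if there is none. By Lemmas 3 and 4, every critical $\tau$ satisfies
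$$\Big|\sqrt\tau-\sqrt{a_k^{(\ell)}(\varepsilon)}\Big|\le\frac{12\rho\sqrt n}{\varepsilon^2n_k}.$$
Take $C_\alpha=12\rho+b_2+1$. Then (2) and (4) imply that $\hat t^{(\ell)}$ is not critical for $W_k^{(\ell)}$.

Let $d$ solve (1). The constraints pass to principal submatrices, so $d(V_k,V_k)<\varepsilon n_k^2$ for every $k$. Optimality gives $d(V,V)\ge d^*(V,V)$. Lemma 1 finishes the proof. ∎

**Proof of Theorem 2.** Say that $d\in\mathcal D(U)$ is *compatible* with $(W,\mathcal T)$ if $d=\sum_{\tau\in\mathcal T}Y_\tau$, where each $Y_\tau$ is entrywise nonnegative, is $\sqrt K$-factorable, and satisfies $Y_\tau\circ(W-\tau J)\in\mathcal N_{\rho_0}(\tau)$. The algorithm maximizes $d(V,V)$ over all $d\in\mathcal D(V)$ compatible with every $(W^{(\ell)},\mathcal T^{(\ell)})$. This is a semidefinite program.

With high probability $d^*$ is feasible. To see this, let $Y_\tau$ indicate the between-cluster pairs of level $\tau$. It is the blow-up of a $K\times K$ binary matrix $E$. The vectors $x_u=K^{1/4}e_i$ for $u\in V_i$ and $y_v=K^{-1/4}Ee_j$ for $v\in V_j$ factor it. Lemma 2 and a union bound over at most $n^3$ matrices give the remaining condition.

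Call a set $\mathcal T$ of at most $m$ levels *critical* for $W_k^{(\ell)}$ if some $d\in\mathcal D(V_k)$ with $\operatorname{avg}(d)\ge\varepsilon$ is compatible with $(W_k^{(\ell)},\mathcal T)$. Let $\mathcal A_k^{(\ell)}(\varepsilon)$ be one critical set, or the empty set if there is none.

If $\mathcal T$ and $\mathcal A$ are both critical, Lemma 3 gives $\tau\in\mathcal T$ and $a\in\mathcal A$ with $\operatorname{avg}(Y_\tau\circ Y'_a)\ge\varepsilon^2/(2m^2)$. Lemma 4 then yields
$$|\sqrt\tau-\sqrt a|\le\frac{6\rho_0m^2\sqrt{Kn}}{\varepsilon^2n_k}.$$
So for $C>6\rho_0$, each cluster has a layer in which $\mathcal T^{(\ell)}$ is not critical. Conclude as in Theorem 1. ∎

### C. Proofs of Theorem 3 and Corollary 1

Let $q$ be the odd integer in $[\log_2n,\log_2n+2)$. For nonzero $w\in[-1,1]^L$, define
$$M^w=\sum_\ell w_\ell\big(W^{(\ell)}-t^{(\ell)}J\big),\qquad G^w=\sum_\ell w_\ell^2\big(W^{(\ell)}+t^{(\ell)}J\big),\qquad s_w=\sum_\ell w_\ell^2t^{(\ell)} .$$
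Let $N^w=d^*\circ M^w$ be the noise part of $M^w$. Define the score
$$F_w(A,B)=M^w(A,B)-s_w|A||B|,$$
which is additive over disjoint rectangles.

#### C.1 Choosing weights for a cut

For $x\ge0$ and $y>0$, the number $\theta(x,y)=\min\{1,(x-y)/(2y)\}$ lies in $[-1,1]$ and satisfies
$$\theta(x-y)-\theta^2y\ge\tfrac14(\sqrt x-\sqrt y)^2.\tag{5}$$
Indeed, the left side equals $(x-y)^2/(4y)$ if $x\le3y$, and equals $x-2y\ge x/3$ otherwise.

If $(\sqrt x-\sqrt y)^2\ge1$ and $y\le n^2/4$, then $|\theta|\ge1/n$. By concavity, rounding $|\theta|$ down to a power of two loses at most half of the left side of (5).

For a cut $T$, let $\mathcal W(T)$ consist of the vectors $\pm2^{-j}e_\ell$ with $0\le j\le q$, together with the vector of coordinates $\theta\big(W^{(\ell)}(T,T^c),\,t^{(\ell)}|T||T^c|\big)$ if it is nonzero. We have shown that
$$\mathrm{Ev}(T)\ge\Gamma\ \Longrightarrow\ F_w(A',B')\ge\Gamma/8\ \text{ for some } w\in\mathcal W(T),\ A'\subseteq T,\ B'\subseteq T^c.\tag{6}$$

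#### C.2 A uniform bound on the noise

**Lemma 5.** *With high probability, for all signals, all $w$ and all disjoint $A,B$,*
$$N^w(A,B)^2\le Cq^2(|A|+|B|)\,G^w(A,B)+6L\,s_w|A||B| .$$

*Proof.* Fix $A,B$ such that $A\times B$ contains a between-cluster pair. Put $z=4q(|A|+|B|)$ and $y_\ell=t^{(\ell)}|A||B|$. Let $\xi_\ell$ and $U_\ell$ be the sums of $W^{(\ell)}_{uv}-t^{(\ell)}$ and of $W^{(\ell)}_{uv}+t^{(\ell)}$, respectively, over the between-cluster pairs in $A\times B$. Then $\mathbb E\xi_\ell^2\le y_\ell$ and $|\xi_\ell|\le U_\ell\le n^2$.

*Typical layers.* The variables $\min\{1,z\xi_\ell^2/(Ly_\ell)\}$ are independent and have total mean at most $z$. By Chernoff's bound their sum is at most $3z$, except with probability $e^{-z}$. Let $\Lambda$ be the set of layers where the variable equals $1$. Then $|\Lambda|\le3z$ and $\sum_{\ell\notin\Lambda}\xi_\ell^2/y_\ell\le3L$. By Cauchy–Schwarz,
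$$\Big(\sum_{\ell\notin\Lambda}w_\ell\xi_\ell\Big)^2\le3L\,s_w|A||B| .$$

*Exceptional layers.* Let $X\in[0,1]$ have mean $t$. From $e^{x-x^2/2}\le1+x+x^2/2$ and $(X-t)^2+\operatorname{Var}X\le X+t$ we get
$$\mathbb E\exp\big(\theta(X-t)-\theta^2(X+t)/2\big)\le1\qquad\text{for all real }\theta.$$
Hence $\mathbb E\exp\sum_\ell(\theta_\ell\xi_\ell-\theta_\ell^2U_\ell/2)\le1$ for every fixed vector $(\theta_\ell)$.

Consider the vectors with at most $3z$ nonzero coordinates, each of the form $\pm2^{-j}$ with $0\le j\le q$. There are at most $e^{6zq}$ of them. Except with probability $e^{-z}$, they all satisfy $\sum_\ell(\theta_\ell\xi_\ell-\theta_\ell^2U_\ell/2)\le7zq$.

For $\ell\in\Lambda$ with $\xi_\ell^2\ge U_\ell$, we have $|\xi_\ell|/U_\ell\in[1/n,1]$. Choose a dyadic $\theta_\ell$ between $\xi_\ell/(2U_\ell)$ and $\xi_\ell/U_\ell$, and set the other coordinates to zero. Each chosen layer contributes at least $\frac38\xi_\ell^2/U_\ell$. Thus $\sum_{\ell\in\Lambda}\xi_\ell^2/U_\ell\le3z+19zq$, and
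$$\Big(\sum_{\ell\in\Lambda}w_\ell\xi_\ell\Big)^2\le22zq\sum_\ell w_\ell^2U_\ell\le22zq\,G^w(A,B).$$

The two estimates give the claim for $A,B$. There are at most $(2n)^j$ pairs with $|A|+|B|=j$, and each fails with probability at most $2n^{-5j}$. A union bound completes the proof. ∎

From now on we assume the event of Lemma 5.

#### C.3 Linear inequalities for the true partition

A *triple* $(A,B,w)$ consists of disjoint nonempty sets and a nonzero $w\in[-1,1]^L$. Put $g=G^w(A,B)>0$ and define the regularized degrees
$$\kappa_u=G^w(\{u\},B)+\frac g{|A|}\quad(u\in A),\qquad\kappa_v=G^w(A,\{v\})+\frac g{|B|}\quad(v\in B).$$
Write $\kappa(S)=\sum_{u\in S}\kappa_u$, so that $\kappa(A)=\kappa(B)=2g$.

Let $H$ be the symmetric matrix on $A\cup B$ with entries $M^w_{uv}/\sqrt{\kappa_u\kappa_v}$ between $A$ and $B$, and zeros within $A$ and within $B$. To the triple we attach the inequality
$$\sum_{u,v\in A\cup B}\big[(H^q)_{uv}\big]^2\,d_{uv}\ \le\ C_1q^6\,\frac{|A|+|B|+L}{g}\,\|H^{q-1}\|_F^2.\tag{7}$$
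It is linear in $d$. Its coefficients are rational and computable from the data in polynomial time, because the square roots disappear on squaring.

**Lemma 6.** *For a suitable absolute constant $C_1$:*

*(a) $d^*$ satisfies (7) for every triple.*

*(b) A symmetric $d$ violates (7) if $d\ge h$ on $A\times B$ and $h\,g\|H\|^2>2C_1q^6(|A|+|B|+L)$.*

*Proof.* (a) Let $A'\subseteq A$ and $B'\subseteq B$. The definitions give
$$|A'|\le\frac{|A|\kappa(A')}g,\qquad|B'|\le\frac{|B|\kappa(B')}g,$$
$$G^w(A',B')\le\min\{\kappa(A'),\kappa(B')\},\qquad s_w|A'||B|\le\kappa(A').$$
Substituting these into Lemma 5 yields
$$|N^w(A',B')|\le\beta\sqrt{\kappa(A')\kappa(B')},\qquad\beta^2=Cq^2(|A|+|B|+L)/g.\tag{8}$$

We convert (8) into a spectral bound. Let $x\ge0$ be a vector on $A$ with $\sum_u\kappa_ux_u^2\le1$. Sort its entries in decreasing order, and let $0=b_0<b_1<\cdots$ be the corresponding partial sums of $\kappa$. By Cauchy–Schwarz,
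$$\int_0^\infty\!\sqrt{\kappa(\{x>\tau\})}\,d\tau=\sum_ix_i\big(\sqrt{b_i}-\sqrt{b_{i-1}}\big)\le\Bigg(\sum_i\frac{\sqrt{b_i}-\sqrt{b_{i-1}}}{\sqrt{b_i}+\sqrt{b_{i-1}}}\Bigg)^{1/2}.$$
In the last sum the first term is $1$, and each later term is at most $\frac12\log(b_i/b_{i-1})$. Since $b_{|A|}/b_1\le2n$, the sum is at most $q$. The same bound holds on $B$. Split two test vectors into positive and negative parts, and integrate (8) over their level sets. This gives $\|d^*\circ H\|\le4\beta q$.

Let $H_0=H-d^*\circ H$ be the within-cluster part of $H$. It is the average of the conjugates of $H$ by diagonal sign matrices that are constant on clusters. So each Schatten norm of $H_0$ is at most that of $H$.

The matrix $H_0^q$ vanishes between clusters. Hence the left side of (7) at $d^*$ is at most $\|H^q-H_0^q\|_F^2$. Now
$$H^q-H_0^q=\sum_{j=0}^{q-1}H^j\,(H-H_0)\,H_0^{\,q-1-j}.$$
By Hölder's inequality for Schatten norms, each summand has Frobenius norm at most
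$$\|H-H_0\|\,\|H\|_{S_{2q-2}}^{q-1}=\|H-H_0\|\,\|H^{q-1}\|_F .$$
The left side of (7) is therefore at most $16\beta^2q^4\|H^{q-1}\|_F^2$, which proves (a).

(b) Since $q$ is odd, $H^q$ is supported between $A$ and $B$. So the left side of (7) is at least $h\|H^q\|_F^2$. Hölder's inequality for the eigenvalues gives
$$\|H^{q-1}\|_F^2\le n^{1/q}\|H^q\|_F^{2-2/q}\le2\|H^q\|_F^2/\|H\|^2,$$
and (b) follows. ∎

#### C.4 Finding a violated inequality

The algorithm cannot enumerate the blocks that carry evidence. The next lemma shows that a rectangle containing such a block is enough. Let $w^2$ be the coordinatewise square of $w$, and put
$$A^+=\{u\in A:M^{w^2}(\{u\},B)>s_w|B|\},\qquad B^+=\{v\in B:M^{w^2}(A,\{v\})>s_w|A|\}.$$

**Lemma 7.** *If $F_w(A',B')\ge I>0$ for some $A'\subseteq A$ and $B'\subseteq B$, then one of $(A,B,w)$, $(A^+,B,w^2)$ and $(A,B^+,w^2)$ is a triple with $g\|H\|^2\ge I/16$.*

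*Proof.* For any triple and any nonempty subsets $A''$, $B''$ of its two sides,
$$\|H\|^2\ge\frac{M^w(A'',B'')^2}{\kappa(A'')\kappa(B'')}.$$
Write $s=s_w$, and note that $G^w=M^{w^2}+2sJ$.

Suppose first that $\Delta=M^{w^2}(A^+,B)$ exceeds $I+s|A^+||B|$. For the triple $(A^+,B,w^2)$ we have $g\le G^w(A^+,B)\le3\Delta$. Hence $g\|H\|^2\ge\Delta^2/(4g)\ge I/12$. The corresponding case for $B^+$ is symmetric.

Suppose neither case holds. The set $A^+$ maximizes $M^{w^2}(S,B)-s|S||B|$ over $S\subseteq A$, so $G^w(S,B)\le I+3s|S||B|$ for all such $S$. For the triple $(A,B,w)$, taking $S=A'$ and $S=A$ gives
$$\kappa(A')\le2I+6s|A'||B|\le8\max\{I,\ s|A'||B|\}.$$
Likewise $\kappa(B')\le8\max\{I,\ s|A||B'|\}$. Also $M^w(A',B')\ge I+s|A'||B'|$.

If either maximum equals $I$, then $\kappa(A')\kappa(B')\le16Ig$ and $M^w(A',B')^2\ge I^2$. Otherwise, since $s|A||B|\le g$, we have $\kappa(A')\kappa(B')\le64\,s|A'||B'|\,g$, while $M^w(A',B')^2\ge4Is|A'||B'|$. In both cases $g\|H\|^2\ge I/16$. ∎

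For a function $f:V\to\mathbb R$, the *$f$-test* of $d$ runs over

- all nontrivial threshold sets $T=\{f<\tau\}$,
- all $w\in\mathcal W(T)$, and
- all disjoint nonempty $A,B$ that are preimages of intervals under $f$.

For each choice it checks (7) on the triples of Lemma 7. This takes polynomial time.

**Lemma 8.** *Let $0<r\le1$, and let $f:V\to[0,r]$ satisfy $|f(u)-f(v)|\le d_{uv}$ for a symmetric $d$. Suppose $\mathrm{Ev}(\{f<\tau\})\ge\Gamma$ for all $\tau\in(0,r)$, where $\Gamma\ge C_2q^7n/r$ for a suitable absolute constant $C_2$. Then the $f$-test finds a violated inequality.*

*Proof.* Apply the Hardy–Littlewood weak-type inequality, with constant $3$, to the measure $\sum_v\delta_{f(v)}$. Its maximal function exceeds $4n/r$ on a set of length at most $3r/4$. So some $\tau\in(0,r)$ satisfies
$$|\{v:|f(v)-\tau|\le h\}|\le8nh/r\qquad\text{for all }h>0.\tag{9}$$
In particular $|f(v)-\tau|\ge r/(8n)$ for all $v$. Let $T=\{f<\tau\}$, and take $w,A',B'$ from (6).

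For $h=r2^{-j}$, consider the pairs $(u,v)\in T\times T^c$ with $\max\{\tau-f(u),f(v)-\tau\}\in(h/2,h]$. They form two rectangles whose sides are preimages of intervals. As $j$ ranges over $0,\dots,q+3$, we obtain at most $4q$ rectangles that partition $T\times T^c$. A rectangle $A\times B$ of scale $h$ has $d\ge h/2$ throughout, and $|A|+|B|\le8nh/r$ by (9).

By additivity, one of these rectangles satisfies
$$F_w(A\cap A',B\cap B')\ge I:=\Gamma/(32q).$$
This score is at most $L|A||B|$, while $I\ge n\ge L^3$. Hence $|A|+|B|\ge L$, and so $|A|+|B|+L\le16nh/r$.

Lemma 7 gives a tested triple inside this rectangle with
$$\frac h2\,g\|H\|^2\ge\frac{h\Gamma}{1024q}.$$
For $C_2>2^{15}C_1$ this exceeds $2C_1q^6\cdot16nh/r$. Lemma 6(b), with $h/2$ in place of $h$, shows that the triple's inequality is violated. ∎

#### C.5 Proof of Theorem 3

*Random test functions.* Let $d$ be a pseudometric with values in $[0,1]$, and put $r=\varepsilon/(32q)$. Following [15], choose $R$ uniformly in $[\varepsilon/4,\varepsilon/2]$, order the nodes at random, and assign each node to the first node within distance $R$ of it. The resulting parts have diameter at most $\varepsilon$.

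The ball of radius $r$ about $v$ lies in one part unless the first node within distance $R+r$ of $v$ is farther than $R-r$ from $v$. The $j$-th nearest node to $v$ plays this role with probability at most $8r/(\varepsilon j)$. Summing over $j$, the ball lies in one part with probability at least $3/4$.

Let $S$ include each part independently with probability $1/2$. Put $f(v)=\min\{r,\operatorname{dist}(v,S)\}$, so that $|f(u)-f(v)|\le d_{uv}$. If $d_{uv}>\varepsilon$, then $f(u)=0$ and $f(v)=r$ with probability at least $3/16$.

Call $d$ *bad* if $d(V_k,V_k)>17\varepsilon n_k^2$ for some $k$. In that case at least a $16\varepsilon$ fraction of the ordered pairs in $V_k$ have $d_{uv}>\varepsilon$. The product of the fractions of $V_k$ on which $f=0$ and $f=r$ then has mean at least $3\varepsilon$. So this product is at least $\varepsilon$ with probability at least $2\varepsilon$.

When that happens, every set $\{f<\tau\}$ with $0<\tau<r$ $\varepsilon$-splits $V_k$. Lemma 8 applies, provided the constant in $\Gamma$ makes $\Gamma\ge32C_2q^8n/\varepsilon$. A bad $d$ therefore passes $n^2$ independent $f$-tests with probability at most $e^{-2n}$.

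*The algorithm.* For $\zeta=n^2,n^2-1,\dots,0$, run the ellipsoid method on the variables $(d_{uv})_{u<v}$ with the following oracle. It checks $0\le d\le1$, the triangle inequalities, and $d(V,V)\ge\zeta$. It then performs $n^2$ fresh $f$-tests. If it finds a violated inequality, it returns it. Otherwise it *accepts* $d$, and the whole search stops.

Given a separation oracle for a nonempty rational polytope, the ellipsoid method finds a point of the polytope in oracle-polynomial time [17, Theorem 6.4.1]. We cut off each run at the time bound for a polytope consisting of one $0/1$ point, and we also submit any output to the oracle.

When $\zeta=d^*(V,V)$, Lemma 6(a) shows that every returned inequality holds at $d^*$. Until it accepts, our oracle is thus a valid separation oracle for $\{d^*\}$, and it accepts $d^*$ itself. So the search stops no later than this value of $\zeta$, and the accepted $d$ satisfies $d(V,V)\ge d^*(V,V)$.

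By a union bound over the polynomially many queries, the accepted $d$ is not bad with high probability. Lemma 1 gives $\mathrm{err}\le340\varepsilon$.

*Unknown noise levels.* Use the positive estimates $\hat t^{(\ell)}$ from (4), and mark the resulting quantities with hats. Then $\hat G^w\ge G^w$, $\hat s_w\ge s_w$, and $0\le\hat t^{(\ell)}-t^{(\ell)}\le2b_2\sqrt{\hat t^{(\ell)}/n}$. By Cauchy–Schwarz,
$$\big(\hat N^w(A,B)-N^w(A,B)\big)^2\le\frac{4b_2^2L\,\hat s_w|A|^2|B|^2}n\le4b_2^2L(|A|+|B|)\,\hat G^w(A,B).$$
So Lemma 5 holds for the estimated levels, with its constant multiplied by $O_\alpha(L)$. The same factor passes to $C_1$ and $C_2$. Also $\hat\Phi_\ell\ge\Phi_\ell/2-b_2^2n$, so $\widehat{\mathrm{Ev}}\ge\mathrm{Ev}/2-b_2^2Ln$. The argument above now proves the last assertion of the theorem. ∎

#### C.6 Proof of Corollary 1

Let $\mu$ be the left side of the hypothesis, and let $T$ $\varepsilon$-split a cluster. In each cluster, the aggregated weight cut by $T$ is at least $\lambda_2(\mathbf L_k^w)|V_k\cap T||V_k\setminus T|/n_k$. Therefore
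$$M^w(T,T^c)-N^w(T,T^c)\ge\mu\varepsilon n_{\min}/2 .$$
Put $g=G^w(T,T^c)$. Lemma 5 gives $|N^w(T,T^c)|\le\sqrt{\Gamma g}$.

Suppose $\sum_\ell\Phi_\ell(T,T^c)<\Gamma$. Cauchy–Schwarz gives $|M^w(T,T^c)|\le\sqrt{2\Gamma g}$. The inequality $x+y\le2(\sqrt x-\sqrt y)^2+3y$ gives $g\le2\Gamma\|w\|_\infty^2+s_wn^2$. Hence
$$\mu\varepsilon n_{\min}\le2(1+\sqrt2)\sqrt{\Gamma g}<7\big(\Gamma\|w\|_\infty+n\sqrt{\Gamma s_w}\big),$$
which contradicts the hypothesis. So $\mathrm{Ev}(T)\ge\Gamma$, and Theorem 3 applies. ∎

### D. Proof of Theorem 4

(a) Reveal all labels except that of one of the two nodes. The two remaining hypotheses differ in $n-1$ independent edges. Since $a,t\le1/2$, each edge contributes
$$(\sqrt a-\sqrt t)^2+(\sqrt{1-a}-\sqrt{1-t})^2\le2(\sqrt a-\sqrt t)^2$$
to the squared Hellinger distance. The total variation distance is therefore at most $\sqrt{2n}\,|\sqrt a-\sqrt t|$, which gives the claim.

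(b) With high probability both clusters have at least $n/3$ nodes. Let $A$ and $B$ be the smaller and larger sides of an $\varepsilon$-split within a cluster. Then $t|A|\ge C/3$ and $|B|\ge n/6$.

Independently for each $v\in B$, the node $v$ has fewer than $t|A|/2$ neighbors in $A$ with probability at most $e^{-C/24}$. The probability that half of $B$ does so is at most $2^ne^{-Cn/288}$. For large $C$, a union bound excludes this for all splits.

For independent uniform signs $x_u$, Khintchine's inequality then gives
$$\mathbb E\sum_{v\in B}\Big|\sum_{u\in A}x_u(W_{uv}-t)\Big|\ge c|B|\sqrt{t|A|}.$$
Fix signs that attain this bound. Split $A$ by these signs, and split $B$ by the signs of the inner sums. One of the four resulting rectangles $A'\times B'$ has
$$\Delta=\big|W(A',B')-t|A'||B'|\big|\ge\tfrac c4|B|\sqrt{t|A|}.$$
Consequently
$$\Phi(A',B')\ge\frac{\Delta^2}{2\Delta+4t|A||B|}\ge c'|B|\ge c'n/6$$
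for an absolute constant $c'>0$. ∎
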